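\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bpi}{{\boldsymbol \pi}}
\newcommand{\bz}{{\boldsymbol \zeta}}
\newcommand{\bN}{{\boldsymbol N}}
\newcommand{\tr}{{\rm tr}}

\begin{document}

\title{\bf A short proof of asymptotic normality under homogeneity of multinomial populations with a large number of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Consider two categorical variables, independently sampled in each of many groups, and the hypothesis that their distributions agree within every group. Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez test it with a sum of unbiased estimators of squared distances. Their main theorem says that this sum is asymptotically normal under the hypothesis as the number of groups grows, if the sample sizes are comparable and the distributions stay away from degeneracy. We give a short, complete proof. Each summand is bounded from below, so Lyapunov's condition only requires its signed third moment, whose expansion has just two kinds of terms. No truncation, fourth moment or concentration inequality is used, and bounded and growing sample sizes are handled together. Under the same assumptions, the argument gives a Berry--Esseen bound whose constant does not involve the number of categories.

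\section{Introduction}

\subsection{Motivation}

Two populations may agree overall on a categorical variable and still disagree within age classes, provinces or other groups. To compare them in all groups at once, suppose that we observe mutually independent multinomial vectors with $d\geq 2$ categories,
\[
\bN_{ir}\sim \mathcal{M}(n_{ir.};\bpi_{ir}),\qquad i=1,2,\quad 1\leq r\leq k,
\]
and that the hypothesis of interest is
\[
H_0:\ \bpi_{1r}=\bpi_{2r},\qquad 1\leq r\leq k.
\]
Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez \cite{AJA} proposed three tests of $H_0$ for large $k$. All three rest on Theorem 1 of that paper, which gives the asymptotic null distribution of their common statistic.

The statistic is a sum of $k$ independent terms. The only difficulty is to control their tails, relative to their standard deviations, uniformly in the sample sizes. Our purpose is to do this by as elementary an argument as possible.

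\subsection{Related work}

The proof in \cite{AJA} starts from a variance formula, bounds the rescaled variances from above and below, and turns to Lindeberg's condition. It observes that each summand has a finite second moment, and infers that the average of the truncated second moments vanishes. That inference needs uniformity over the summands, which is automatic for bounded sample sizes but is not established for growing ones (see Remark \ref{rem.gap}). The customary way to supply it would be a fourth-moment estimate for degenerate $U$-statistics (see \cite[Chapter 5]{Serfling}) or a tail inequality for the sample frequencies. We need neither, and we also dispense with the upper variance bound and the truncation.

For related statistics, Plunkett and Park \cite{PP} use Poissonization, and Kim \cite{Kim} and Cai, Ke and Turner \cite{CKT} use the martingale central limit theorem. Park \cite{Park}, who compares many binomial proportions, expands binomial moments of order eight. These papers treat other hypotheses and asymptotic regimes.

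The ingredients of our proof are classical. The statistic of a single group, written as a sum over pairs of observations, is that of Chen and Qin \cite{CQ}, and is a case of the unbiased maximum mean discrepancy of Gretton et al.\ \cite{Gretton}. Discarding products in which some observation occurs only once is standard for $U$-statistics and quadratic forms \cite{deJong,Serfling}. Nor do we claim the elementary inequality \eqref{onesided} below. The contribution is to combine these into the bound \eqref{third}, from which the theorem follows at once.

\subsection{Outline}

Section \ref{statistic} recalls the statistic and explains the idea, and Section \ref{conclusions} summarizes. The formal statements are in Subsection \ref{statements} of the Appendix and their proofs are in Subsection \ref{proofs}. The whole proof of the main theorem consists of the first two proofs there.

The following notation is used. Limits are taken as $k\to\infty$, and $d$, the sample sizes and the probability vectors may all depend on $k$. The symbol $\stackrel{\mathcal L}{\longrightarrow}$ means convergence in distribution, $Z$ is standard normal with distribution function $\Phi$, and $\|\cdot\|$ is the Euclidean norm. We write $P_0$, $E_0$ and $var_0$ for probability, expectation and variance under $H_0$. In that case $\bpi_r$ is the common value of $\bpi_{1r}$ and $\bpi_{2r}$, and $\Sigma_r={\rm diag}(\bpi_r)-\bpi_r\bpi_r^\top$. Finally,
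\[
\nu_r=\min\{n_{1r.},n_{2r.}\},\qquad \nu_*=\min_{1\leq r\leq k}\nu_r .
\]

\section{The test statistic}\label{statistic}

Let $\nu_*\geq 2$ and $\hat\bpi_{ir}=\bN_{ir}/n_{ir.}$. In \cite{AJA}, the squared distance $\|\bpi_{1r}-\bpi_{2r}\|^2$ is estimated by
\begin{equation}\label{TUr}
T_{U_r}=\sum_{i=1}^2\frac{n_{ir.}\|\hat\bpi_{ir}\|^2-1}{n_{ir.}-1}-2\hat\bpi_{1r}^\top\hat\bpi_{2r},
\end{equation}
and the test statistic is $T_U=k^{-1/2}\sum_{r=1}^kT_{U_r}$. Putting $s_k^2=\sum_{r=1}^k var_0(T_{U_r})$, we have
\[
\frac{T_U}{\sqrt{var_0(T_U)}}=\frac1{s_k}\sum_{r=1}^kT_{U_r}.
\]

Lyapunov's condition asks for $E_0|T_{U_r}|^3$. The absolute value prevents a direct expansion, and this is the usual reason for passing to fourth moments. However, $T_{U_r}$ is a squared distance minus a small bias correction, so it can only be slightly negative. For $b\geq0$,
\begin{equation}\label{onesided}
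|x|^3\leq x^3+2bx^2\qquad\mbox{whenever } x\geq -b,
\end{equation}
because $|x|^3-x^3$ equals $0$ if $x\geq0$ and $2|x|x^2$ otherwise. It is therefore enough to bound $E_0(T_{U_r}^3)$. When $T_{U_r}$ is written as a sum over pairs of observations, the only terms that contribute to this moment are a pair repeated three times and three pairs forming a triangle. A single application of $2xy\leq x^2+y^2$ compares both with the variance.

\section{Conclusions}\label{conclusions}

Under $H_0$, the third absolute moment of each summand of the statistic is at most its variance times $24$ divided by the smaller sample size of its group. This holds for all probability vectors and all sample sizes of at least two. The main theorem of \cite{AJA} then follows from Lyapunov's theorem, and its assumptions on the sample sizes and the probability vectors enter only in the last line. We have not revisited the results of \cite{AJA} under alternatives.

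\section{Appendix}

\subsection{Asymptotic null distribution of the test statistic}\label{statements}

The assumptions of \cite{AJA} are that, for fixed positive constants $c_0$, $C_0$, $\delta$ and an arbitrary positive $m=m(k)$,
\begin{equation}\label{sizes}
c_0m\leq n_{ir.}\leq C_0m,\qquad i=1,2,\quad 1\leq r\leq k,
\end{equation}
and
\begin{equation}\label{traces}
\tr(\Sigma_r^2)>\delta,\qquad 1\leq r\leq k.
\end{equation}
The next result is Theorem 1 of \cite{AJA}, with the minimum sample size lowered from four to two.

\begin{theorem}\label{main}
If $H_0$ is true, $\nu_*\geq2$, and \eqref{sizes} and \eqref{traces} hold, then
\[
T_U/\sqrt{var_0(T_U)}\stackrel{\mathcal L}{\longrightarrow}Z.
\]
\end{theorem}

It is derived from the following facts about a single group.

\begin{lemma}\label{moments}
If $H_0$ is true and $\nu_r\geq2$, then $E_0(T_{U_r})=0$,
\begin{align}
E_0(T_{U_r}^2)&=\tr(\Sigma_r^2)\left\{\sum_{i=1}^2\frac{2}{n_{ir.}(n_{ir.}-1)}+\frac{4}{n_{1r.}n_{2r.}}\right\},\label{second}\\
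E_0|T_{U_r}|^3&\leq\frac{24}{\nu_r}\,E_0(T_{U_r}^2).\label{third}
\end{align}
\end{lemma}

\begin{remark}\label{rem.gap}
Some information beyond the variances is indispensable. Let $\eta_1,\eta_2,\ldots$ be independent, with $\eta_r$ equal to each of $r$ and $-r$ with probability $1/(2r^2)$, and equal to $0$ otherwise. All have mean $0$ and variance $1$. Yet by the Borel--Cantelli lemma only finitely many are nonzero, so $k^{-1/2}\sum_{r\leq k}\eta_r\to0$ almost surely. Inequality \eqref{third} rules out this behavior.
\end{remark}

The two corollaries below are by-products, and are not needed for Theorem \ref{main}.

\begin{corollary}\label{rate}
If $H_0$ is true, $\nu_*\geq2$ and $s_k>0$, then
\[
\sup_{x}\left|P_0\left(T_U/\sqrt{var_0(T_U)}\leq x\right)-\Phi(x)\right|\leq\frac{14}{\nu_*s_k}.
\]
Under \eqref{sizes} and \eqref{traces}, the right-hand side is at most $10\,C_0/(c_0\sqrt{\delta k})$.
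\end{corollary}

\begin{remark}\label{rem.weaker}
Thus $\nu_*s_k\to\infty$ suffices for the normal limit. By \eqref{second}, this condition holds under \eqref{sizes} as soon as $\sum_r\tr(\Sigma_r^2)\to\infty$. It also holds under \eqref{traces} if $\sum_{r}\sum_i\{n_{ir.}(n_{ir.}-1)\}^{-1}\to\infty$, which is the variant stated without proof in Remark 2 of \cite{AJA}.
\end{remark}

To carry out the tests, $var_0(T_U)$ must be estimated. Let $\nu_*\geq4$. For four distinct observations of group $r$, with category indicator vectors $\bz_a,\bz_b,\bz_u,\bz_v\in\{0,1\}^d$, put
\[
h=\tfrac14\left\{(\bz_a-\bz_b)^\top(\bz_u-\bz_v)\right\}^2 .
\]
The three estimators of \cite{AJA} have the form $k^{-1}\sum_rV_r$. Here $V_r$ is the right-hand side of \eqref{second}, with $\tr(\Sigma_r^2)$ replaced in each of its three terms by an average of $h$:
\begin{itemize}\itemsep=0pt
\item Test 1 averages within sample 1 in the first term and within sample 2 in the second. In the third it takes $a,b$ from sample 1 and $u,v$ from sample 2.
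\item Test 2 uses this last average in all three terms.
\item Test 3 averages over the pooled sample of the group in all three terms.
\end{itemize}

\begin{corollary}\label{student}
Suppose that $H_0$ is true, $\nu_*\geq4$ and $\nu_*s_k\to\infty$, the last condition being implied by \eqref{sizes} and \eqref{traces}. Then, for each of the three estimators,
\[
T_U\Big/\Big(k^{-1}\sum_{r=1}^kV_r\Big)^{1/2}\stackrel{\mathcal L}{\longrightarrow}Z,
\]
where the ratio is taken to be $0$ if the denominator vanishes.
\end{corollary}

\subsection{Proofs}\label{proofs}

\noindent{\bf Proof of Lemma \ref{moments}} \hspace{2pt}
Omit the index $r$, and write $T$ for $T_{U_r}$ and $n_i$ for $n_{ir.}$. Label the $n_1+n_2$ observations of the group and let $\bz_a$ be the category indicator vector of observation $a$. These vectors are independent, with mean $\bpi$ and covariance matrix $\Sigma$. To each unordered pair $e=\{a,b\}$ of distinct labels assign the weight
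\[
w_e=\frac{2}{n_i(n_i-1)}\ \mbox{ if both lie in sample }i,\qquad w_e=-\frac{2}{n_1n_2}\ \mbox{ otherwise.}
\]
Since $\|\bz_a\|=1$, \eqref{TUr} reads $T=\sum_e w_e\bz_a^\top\bz_b$. Among the pairs containing a given label of sample $i$, the positive weights add up to $2/n_i$ and the negative ones to $-2/n_i$. They cancel, so subtracting $\bpi$ from every $\bz_a$ leaves the sum unchanged. As $\|\bz_a-\bpi\|^2\leq2$, we obtain
\begin{equation}\label{pairs}
T=\sum_e\xi_e,\qquad \xi_e=w_e(\bz_a-\bpi)^\top(\bz_b-\bpi),\qquad \sum_{e\ni a}|\xi_e|\leq\frac8\nu\ \mbox{ for every }a.
\end{equation}

A product of $\xi$'s has mean zero if some label occurs in exactly one factor, as is seen by conditioning on the other observations. Hence $E_0(T)=0$ and $E_0(T^2)=\sum_eE_0(\xi_e^2)=\tr(\Sigma^2)\sum_ew_e^2$, which is \eqref{second}.

For the same reason, only the ordered triples $(e,f,g)$ with $e=f=g$, or forming a triangle, contribute to $E_0(T^3)$. The set $\mathcal C$ of these triples is symmetric in $e$ and $f$. In each of them $g$ meets $e$, and $e,g$ determine $f$. So $\xi_e\xi_f\xi_g\leq\frac12(\xi_e^2+\xi_f^2)|\xi_g|$ and \eqref{pairs} give
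\[
E_0(T^3)\leq\sum_{(e,f,g)\in\mathcal C}E_0\big(\xi_e^2|\xi_g|\big)
=\sum_eE_0\Big(\xi_e^2\sum_{g:\,g\cap e\neq\emptyset}|\xi_g|\Big)\leq\frac{16}{\nu}E_0(T^2).
\]

Finally, \eqref{TUr} shows that $T\geq\|\hat\bpi_1-\hat\bpi_2\|^2-\frac1{n_1-1}-\frac1{n_2-1}\geq-4/\nu$. By \eqref{onesided},
\[
E_0|T|^3\leq E_0(T^3)+\frac8\nu E_0(T^2)\leq\frac{24}\nu E_0(T^2). \qquad\Box
\]

\medskip
\noindent{\bf Proof of Theorem \ref{main}} \hspace{2pt}
Lyapunov's theorem \cite[Theorem 27.3]{Billingsley} states that the standardized row sums of an array of centered variables, independent within rows, converge in distribution to $Z$ if the sum of the third absolute moments, divided by the cube of the standard deviation of the row sum, tends to $0$. By \eqref{third}, this ratio is
\begin{equation}\label{lyapunov}
L_k=\frac1{s_k^3}\sum_{r=1}^kE_0|T_{U_r}|^3\leq\frac{24}{\nu_*s_k}.
\end{equation}
By \eqref{sizes}, \eqref{traces} and \eqref{second}, $\nu_*\geq c_0m$ and $s_k^2\geq2\delta k/(C_0m)^2$. Hence $\nu_*s_k\geq(c_0/C_0)\sqrt{2\delta k}\to\infty$, and $L_k\to0$. $\Box$

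\medskip
\noindent{\bf Proof of Corollary \ref{rate}} \hspace{2pt}
For independent centered summands, the Berry--Esseen inequality bounds the supremum by $0.5606\,L_k$ (Tyurin \cite{Tyurin}). Now apply \eqref{lyapunov}, which used neither \eqref{sizes} nor \eqref{traces}. The second assertion follows from the lower bound just obtained for $\nu_*s_k$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{student}} \hspace{2pt}
We have $0\leq h\leq1$ and $E_0(h)=\frac14\tr\{(2\Sigma_r)^2\}=\tr(\Sigma_r^2)$. The expression in braces in \eqref{second} is at most $12/\nu_*^2$. Thus the $V_r$ are independent, with $E_0(V_r)=var_0(T_{U_r})$ and $0\leq V_r\leq12/\nu_*^2$. Consequently,
\[
E_0\Big\{\Big(\frac1{s_k^2}\sum_{r=1}^kV_r-1\Big)^2\Big\}\leq\frac1{s_k^4}\sum_{r=1}^kE_0(V_r^2)\leq\frac{12}{(\nu_*s_k)^2}\to0.
\]
The result follows from Corollary \ref{rate} and Slutsky's theorem. $\Box$

\end{document}
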